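# Reproducing first-order dynamics in underactuated second-order systems by static feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kvalheim showed that, on a closed manifold of nonzero Euler characteristic, a mechanical system whose forces lie in a proper distribution cannot stabilize the graph of any vector field with finitely many zeros. We show that such a system may nevertheless asymptotically reproduce all first-order dynamics by time-invariant static feedback. We work on closed manifolds, with uncontrolled forces affine in the velocity. Suppose that the input distribution has indefinite second fundamental form and contains an oriented plane field. Then, for every smooth vector field and every finite $k$, some $C^k$ feedback law creates a normally attracting circle bundle that attracts all states outside a submanifold of codimension two. On this basin, the prescribed flow is an exact factor of the closed-loop flow. On the attractor, the factor map is as close as desired to the configuration projection, and speeds are bounded independently of the accuracy. Given the plane field, indefiniteness is also necessary. For a nowhere zero vector field and an indefinite distribution, no plane field is needed: the graph itself is locally stabilizable after a conjugation $C^0$-close to the identity.

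## 1. Introduction

We consider second-order control systems
$$\nabla_{\dot q}\dot q=F_0(\dot q)+u,\qquad u\in D_q,\tag{1}$$
on a closed connected Riemannian manifold $Q$. Here $\nabla$ is the Levi-Civita connection and $D\subset TQ$ is a smooth distribution of constant rank. The smooth map $F_0\colon TQ\to TQ$ is fiberwise affine, which allows potential, gyroscopic and linear damping forces.

Koditschek [Ko87] asked for feedback that makes such a system behave like prescribed first-order dynamics
$$\dot x=X(x).\tag{2}$$
Kvalheim [Kv26] studied this by asking whether the section $X(Q)\subset TQ$ can be stabilized. For $D=TQ$ he made it a globally attracting, normally attracting invariant manifold. He also proved a negative result. If $D\ne TQ$, $F_0$ takes values in $D$, and $\chi(Q)\neq0$, then no $X$ with finitely many zeros has a stabilizable section. This leaves open whether underactuated systems can reproduce (2) in another way. A closely related question is posed by de Sa and Ames [dSA26, Problem 1], who treat quadrotor-like systems.

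We answer the question in terms of the quadratic map $B(y)=\nabla_yy \bmod D$ on $D$. Call $D$ *indefinite* if $B$ takes both signs in every direction normal to $D$, at every point.

The first main result, Theorem 1, applies in particular when $D$ is indefinite and contains an oriented plane field. For every $X$, every finite $k$ and every $\varepsilon>0$, it provides a static $C^k$ feedback law with a normally attracting circle bundle $N\subset TQ$. The basin of $N$ omits only a submanifold of codimension two. A submersion $P$ from the basin to $Q$ carries closed-loop trajectories *exactly* to solutions of (2), and each configuration $q(t)$ eventually stays within $\varepsilon$ of the corresponding solution. Nothing is assumed about $\chi(Q)$, the zeros of $X$, or the stability properties of (2). The feedback uses no clock and no controller state: the actuated part of the velocity is made to oscillate, and its phase serves as the clock.

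The second main result, Theorem 2, removes the circle and the plane field when $X$ has no zeros. If $D$ is indefinite, then such an $X$ is conjugate, by a diffeomorphism $C^0$-close to the identity, to a vector field with a locally stabilizable section.

The third main result, Theorem 3, is a converse. If all vector fields can be reproduced with speeds bounded independently of $\varepsilon$, as they are in Theorem 1, then $D$ is indefinite. Given the plane field, this is a necessary and sufficient condition (Corollary 2). All three theorems are stated for an individual $X$, in terms of the convex cone generated by $B$.

Several ingredients are known.

- Fast oscillations produce averaged forces in this cone [Ba93, Bu02, BR10]. This yields open-loop approximate tracking of a single curve on a finite time interval [BL05, Thm 12.26], [BS10, BS15]. Those results also cover iterated symmetric products, with no bound on speed.
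- Indefiniteness of vector-valued quadratic forms is a familiar controllability condition [BCLM04].
- Brockett's obstruction [Br83] is commonly avoided by time-varying feedback [Co95] or by the auxiliary oscillators of the transverse function approach [MS03]. A mechanical version of the latter on Lie groups is explored in [LS08].
- Time-invariant feedback that sustains a rotation or an oscillation has been used for special classes of systems [MD16, YOZ18].
- The proof of Theorem 2 uses corrugations in the manner of Nash and Gromov [Na54, Gr86], and the projection idea of Hauser and Hindman [HH95].

To our knowledge, no earlier work realizes an arbitrary flow on $Q$ as an exact factor of an underactuated system under static feedback.

Section 2 contains definitions. Theorem 1 is stated in section 3 and proved in section 4. Theorems 2 and 3 are stated and proved in sections 5 and 6, and section 7 discusses limitations.

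## 2. Preliminaries

All data are smooth unless stated otherwise. We write $d$ for the Riemannian distance, $\pi$ for the projection of any bundle over $Q$, and $\Phi_X$ for the flow of $X$. A **feedback law** is a fiber-preserving map $u\colon TQ\to D$.

### 2.1. The unactuated equations

Let $E=D^\perp$, let $\Pi\colon TQ\to E$ be the orthogonal projection, and put $\nabla^E=\Pi\nabla$. Write $X=X_D+X_E$ accordingly. For $v\in T_qQ$ and $y\in D_q$, define
$$\mathrm{II}(v,y)=\Pi\nabla_vY,\qquad B(y)=\mathrm{II}(y,y),$$
where $Y$ is any section of $D$ extending $y$. These expressions do not depend on the extension.

**Definition 1.** Let $\mathcal C_q\subset E_q$ be the convex cone of finite sums $\sum B(y_i)$ with $y_i\in D_q$. We call $D$ **indefinite** if $\mathcal C_q=E_q$ for all $q$. Equivalently, $\langle\xi,B(\cdot)\rangle$ takes both signs for every nonzero $\xi\in E$. The **defect** of a vector field $X$ is
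$$\Delta_X=\Pi\,(F_0\circ X-\nabla_XX).$$

Decompose the velocity of a solution of (1) as $\dot q=y+w\in D\oplus E$. Then
$$\nabla^E_tw=\Pi F_0(y+w)-\mathrm{II}(w,y)-B(y).\tag{3}$$
We regard $w$ as a point of the total space of $E$, so that it determines $q$.

For $w\in E_q$ and $c=(\alpha,\beta)\in D_q\oplus E_q$, let $f(w;c)\in T_wE$ be the vector that projects to $\alpha+w\in T_qQ$ and has vertical part $\Pi F_0(\alpha+w)-\mathrm{II}(w,\alpha)-\beta$. The map $f(w;\cdot)$ is *affine* and injective. Equation (3), together with $\dot q=y+w$, reads
$$\dot w=f(w;m(y)),\qquad m(y):=(y,B(y)).\tag{4}$$

**Lemma 1.** Put $c_X=(X_D,\,B(X_D)+\Delta_X)$.

(a) A $C^k$ vector field on $TQ$ is the closed-loop field of a $C^k$ feedback law if and only if its trajectories satisfy (4).

(b) $TX_E\circ X=f(X_E;c_X)$.

(c) $(\alpha,\beta)\in\operatorname{int}\operatorname{conv}m(D_q)$ if and only if $\beta-B(\alpha)\in\operatorname{int}\mathcal C_q$.

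*Proof.* (a) The uncontrolled field satisfies (4), and the kernel of $T\Pi$ is the vertical lift of $D$.

(b) This follows from $\Pi\nabla_XX=\mathrm{II}(X,X_D)+\nabla^E_XX_E$.

(c) If $\alpha=\sum p_iy_i$ is a convex combination, then $\sum p_iB(y_i)=B(\alpha)+\sum p_iB(y_i-\alpha)$. Conversely, the average of $m$ over the $2l$ points $\alpha\pm\sqrt l\,y_i$ is $(\alpha,B(\alpha)+\sum_{i=1}^lB(y_i))$. Thus $\operatorname{conv}m(D_q)$ is the image of $D_q\times\mathcal C_q$ under the homeomorphism $(\alpha,z)\mapsto(\alpha,B(\alpha)+z)$. ∎

### 2.2. Normally attracting invariant manifolds

Let $N$ be a closed invariant $C^1$ submanifold for a flow or diffeomorphism $\Phi$. Let $\Psi^t$ be the linear dynamics induced on its algebraic normal bundle. We call $N$ **$r$-dominated**, with **rates** $(a,b)$, if $a>(r+1)b>0$ and, for some $C$,
$$\|\Psi^t\|\le Ce^{-at},\qquad\|T\Phi^{\pm t}|_{TN}\|\le Ce^{bt}\qquad(t\ge0).$$
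Such an $N$ is exponentially stable. It is also an $r$-normally attracting invariant manifold and $r$-center bunching in the sense of [Kv26, Def. 1].

We use two standard facts. In both, $\Phi$ is $C^r$ with $r\ge2$ and $N$ is $r$-dominated, hence $C^r$.

**Persistence** ([Fe71], [HPS77, Thm 4.1]). There is a neighborhood $O$ of $N$ with the following property. If $\Phi_\lambda\to\Phi$ in $C^r$ on compact sets, then for large $\lambda$ there are $r$-dominated $\Phi_\lambda$-invariant manifolds $N_\lambda$ converging to $N$ in $C^r$. Their rates tend to $(a,b)$, and $N_\lambda$ contains every compact $\Phi_\lambda$-invariant subset of $O$.

**Asymptotic phase** ([Fe77], [EKR18, Prop. 1, Cor. 2]). There is a $C^{r-1}$ retraction of the basin of $N$ onto $N$ that is a submersion and commutes with the flow. Each trajectory in the basin converges exponentially to its image.

### 2.3. Reproducing first-order dynamics

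**Definition 2.** Let $k\ge1$. A $C^k$ feedback law with closed-loop flow $\Phi$ **reproduces $X$ on $N$ with accuracy $\varepsilon$** if $N\subset TQ$ is $k$-dominated and there is a $C^k$ map $P$ from the basin of $N$ to $Q$ such that

1. $P$ and $P|_N$ are surjective submersions;
2. $P\circ\Phi^t=\Phi_X^t\circ P$ for $t\ge0$;
3. $d(\pi(v),P(v))<\varepsilon$ for all $v\in N$.

We call $X$ **reproducible with bounded speed** if for each finite $k$ there is $R$ such that, for every $\varepsilon>0$, this can be done with $N\subset\{|v|\le R\}$.

Every trajectory in the basin then satisfies $d(q(t),\Phi_X^t(x_0))<\varepsilon$ for all large $t$, where $x_0=P(\dot q(0))$. Moreover, $P$ maps its $\omega$-limit set onto that of $x_0$. Conversely, every solution of (2) is followed within $\varepsilon$, for all $t\in\mathbb R$, by a trajectory in $N$.

## 3. Reproducibility on circle bundles

**Assumption 1.** $D$ has an oriented subbundle $\mathcal L$ of rank two.

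This holds whenever the system has two pointwise independent input vector fields. It does not force $\chi(Q)=0$ (Example 2).

**Theorem 1.** Let Assumption 1 hold, and let $X$ be a smooth vector field with
$$\Delta_X(q)\in\operatorname{int}\mathcal C_q\quad\text{for all }q\in Q.\tag{5}$$
Then $X$ is reproducible with bounded speed, on manifolds $N$ for which $P|_N\colon N\to Q$ is a circle bundle.

If $D$ is indefinite, then (5) holds for every $X$. In that case the closed-loop dynamics can also be taken forward complete, with the basin of $N$ equal to the complement of a properly embedded submanifold of codimension two.

**Remark 1.** In the construction, each zero of $X$ becomes a periodic orbit whose configurations stay within $\varepsilon$ of that zero. Suppose that $D$ is indefinite and $X$ is the negative gradient of a Morse function with a single local minimum. Since $P$ is a submersion, almost every state then converges to the periodic orbit over the minimum.

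**Remark 2.** The extra dimension is needed in general. Let $D\neq TQ$ and $\Pi F_0=0$, and let $X$ have a nondegenerate zero. If $\dim N=\dim Q$, then $P|_N$ is a local diffeomorphism. So $N$ contains a closed-loop equilibrium whose linearization is invertible, both along $N$ and normal to it. But equilibria have $\dot q=0$, and the right side of (3) is $O(|\dot q|^2)$, so the linearization cannot be surjective.

**Remark 3.** Codimension two is optimal for circle bundles when $\varepsilon$ is small. Indeed, the basin is homotopy equivalent to $N$, and $P|_N$ is homotopic to $\pi|_N$. If the complement of the basin were a submanifold of codimension at least three, then $P|_N$ would be injective on $\pi_1$ and surjective on $\pi_2$. This contradicts exactness of $\pi_2N\to\pi_2Q\to\mathbb Z\to\pi_1N\to\pi_1Q$.

**Example 1.** Consider a rigid body with principal moments $I_1,I_2,I_3$ and torques about the first two principal axes. In body coordinates,
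$$B(\omega_1,\omega_2,0)=\frac{I_2-I_1}{I_3}\,\omega_1\omega_2\,e_3 .$$
So $D$ is indefinite exactly when $I_1\ne I_2$. Under this condition, [Kv26, Ex. 3] exhibits one vector field on $SO(3)$ with a stabilizable section. Theorem 1 reproduces every vector field, almost globally.

**Example 2.** Let $Q=SU(3)/T^2$, so that $\chi(Q)=6$. The three root spaces $\mathfrak m_1,\mathfrak m_2,\mathfrak m_3$ define invariant oriented plane fields. Scale the normal metric by $I_j>0$ on $\mathfrak m_j$, and take $D=\mathfrak m_1\oplus\mathfrak m_2$ and $F_0=0$. For $z\in\mathfrak m_3$, the Koszul formula gives $\langle B(y),z\rangle=\langle[z,y],y\rangle$. Hence
$$B(y_1+y_2)=\frac{I_2-I_1}{I_3}\,[y_1,y_2].$$
These brackets fill $\mathfrak m_3$, so $D$ is indefinite if $I_1\neq I_2$. By [Kv26, Thm 2], no vector field with finitely many zeros has a stabilizable section. By Theorem 1, every vector field is nevertheless reproducible, almost globally.

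## 4. Proof of Theorem 1

Fix $k$ and put $r=k+2$. For a function $g$ on a circle bundle, $\overline g$ denotes its mean over the fibers.

### 4.1. A tracking system

We first treat $c$ in $f(w;c)$ as a free input and make $w$ track a reference point $x$ moving by (2).

**Lemma 2.** For any $X$ there are $K>0$ and a smooth map $c=(\alpha,\beta)\colon Q\times E\to D\oplus E$, with $c(x,w)$ lying over $\pi(w)$, such that the following hold.

(a) The graph $\Gamma=\{(x,X_E(x))\}$ is $r$-dominated for
$$\dot x=X(x),\qquad\dot w=f(w;c(x,w)),\tag{6}$$
and $c=c_X$ on $\Gamma$.

(b) The manifold $X_E(Q)$ is $r$-dominated for $\dot w=f(w;c(\pi w,w))$. Along this system, $V(w)=|w-X_E(\pi w)|^2$ satisfies $\dot V=-4KV$.

*Proof.* Let $L(x,q)\in T_qQ$ be smooth on $Q\times Q$ and equal to $\exp_q^{-1}(x)$ near the diagonal. With $q=\pi(w)$, put
$$\Xi=X(q)+KL(x,q),\qquad\alpha=\Xi-\Pi\Xi,\qquad e=w-\Pi\Xi.$$
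Along (6) we have $\dot q=\Xi+e$, whatever $\beta$ is, and $\beta$ enters $\nabla^E_te$ only through the summand $-\beta$. Define $\beta$ by requiring $\nabla^E_te=-Ke$.

Then $\Gamma=\{q=x,\ e=0\}$ is invariant, so $c=c_X$ there by Lemma 1(b). Writing $\delta$ for the displacement of $q$ from $x$, the normal linearization is
$$\nabla_t\delta=\nabla_\delta X-K\delta+e,\qquad\nabla^E_te=-Ke.$$
We may therefore take $b=1+\max\|\nabla X\|$ and $a=K-b$. This proves (a) for large $K$.

At a point with $x=q$ we have $L=0$ and $\nabla_tL=X(q)-\dot q=-e$. So there (6) prescribes
$$\dot q=X(q)+e,\qquad\nabla_t^Ew=\nabla^E_{\dot q}X_E-2Ke,\qquad e=w-X_E(q).$$
The system in (b) thus satisfies $\nabla^E_te=-2Ke$, which proves (b). ∎

### 4.2. An embedded loop of velocities

Let $S$ be the unit circle bundle of $\mathcal L$. We will realize $c$ as an average of $m(y)$ along a loop of velocities $y$. The loop must be embedded in each fiber, so that its phase is a function of the state.

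**Lemma 3.** Let $c_0$ be a smooth section of $D\oplus E$ with $c_0(q)\in\operatorname{int}\operatorname{conv}m(D_q)$ for all $q$. Then there are

- a fiber-preserving diffeomorphism $\psi$ of $D$ fixing the zero section,
- a neighborhood $\mathcal O$ of $c_0(Q)$, and
- a smooth positive function $\varsigma$ on $\mathcal O\times_QS$

such that, for all $c\in\mathcal O$,
$$\overline{\varsigma(c,\cdot)}=1,\qquad\overline{\varsigma(c,\cdot)\,m\circ\psi}=c.$$

*Proof.* For each $q$ and each unit vector $p\in D_q\oplus E_q$, some nonzero $y\in D_q$ satisfies $\langle p,m(y)-c_0(q)\rangle>0$. By compactness, we can choose $y$ with $|y|$ in a fixed interval $[r_0,r_1]\subset(0,\infty)$ and with a uniform positive lower bound in this inequality. We construct $\psi$ so that $\psi(S_q)$ passes close to every $y\in D_q$ with $|y|\in[r_0,r_1]$. Fix a small $\delta\in(0,1)$.

Take a finite partition of unity $\chi_1,\chi_2,\dots$ on $Q$ with local angle coordinates $\theta_1,\theta_2,\dots$ on $S$. The function $\rho_0=\sum_j\chi_j\cos(j\theta_j)$ is nonconstant on every fiber, because its frequencies are distinct. For large $C$, the function $\rho=\exp(C\sin(C\rho_0))$ therefore takes all values in $[r_0,r_1+1]$ on every fiber.

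Extend $\log\rho$ smoothly to the unit sphere bundle of $D$. Cut off the radial vector field $\eta\mapsto\log\rho(\eta/|\eta|)\,\eta$ sufficiently near $0$ and $\infty$, and let $\psi_1$ be its time-one map. Then $\psi_1(\theta)=\rho(\theta)\theta$ for $\theta\in S$.

By compactness there are sections $\Omega_1,\dots,\Omega_l$ of $\mathfrak{so}(D)$ such that, for any unit vectors $\theta,\theta'$ in one fiber of $D$, some $i$ satisfies $|e^{\Omega_i}\theta-\theta'|<\delta$. Fix an integer $n_0>2\pi/\delta$. Choose a smooth curve $\gamma\colon[0,\infty)\to\mathbb R^l$, vanishing near $0$, that visits every standard basis vector on every subinterval of $[r_0,r_1+1]$ of length $\delta/n_0$. The map
$$\psi_2(\eta)=\exp\Big(\sum_i\gamma_i(|\eta|)\,\Omega_i\Big)\eta$$
rotates each sphere, so it is a diffeomorphism. Put $\psi=\psi_2\circ\psi_1$.

Given $y$, divide $S_q$ into $n_0$ equal arcs. Their images under $\rho$ cover $[|y|,|y|+\delta]$, so one image contains a subinterval of it of length $\delta/n_0$. Fix $\theta_0$ in that arc, and choose $i$ with $e^{\Omega_i}\theta_0$ within $\delta$ of $y/|y|$. Then choose $\theta$ in the arc such that $\rho(\theta)$ lies in the subinterval and $\gamma(\rho(\theta))$ is the $i$-th basis vector. The vector $\psi(\theta)=\rho(\theta)e^{\Omega_i}\theta$ differs from $y$ by at most $\delta$ in length and $2\delta$ in direction.

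For small $\delta$ it follows that
$$\max_{\theta\in S_q}\langle p,m(\psi\theta)-c\rangle>0$$
for all unit $p$ and all $c$ in a neighborhood $\mathcal O$ of $c_0(Q)$. Hence the function
$$p\mapsto\log\overline{e^{\langle p,\,m\circ\psi-c\rangle}}$$
tends to $+\infty$ as $|p|\to\infty$. Its Hessian is a covariance matrix. This matrix is positive definite, since by the same inequality $m(\psi(S_q))$ lies in no affine hyperplane. So the function has a unique critical point $p(c)$, which is smooth on $\mathcal O$ by the implicit function theorem. Let $\varsigma(c,\cdot)$ be the Gibbs density $e^{\langle p(c),\,m\circ\psi\rangle}$, normalized to have mean one. The critical point equation is the required identity. ∎

### 4.3. Averaging on circle bundles

**Lemma 4.** Let $\mathrm{pr}\colon M\to M_0$ be a principal $\mathbb R/2\pi\mathbb Z$-bundle with generator $\Theta$. Let $Z$ be a vector field on $M$, and let $\sigma>0$ satisfy $\overline\sigma=1$. Suppose that the vector field $\overline{\sigma\,T\mathrm{pr}(Z)}$ on $M_0$ has an $r$-dominated invariant manifold $N_0$. Let $\sigma_\lambda$ be $C^r$ functions converging to $\sigma$ in $C^r$ as $\lambda\to\infty$ in $2\pi\mathbb N$.

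Then, for large $\lambda$, the field $Z+\lambda\sigma_\lambda^{-1}\Theta$ has an $r$-dominated invariant manifold $N_\lambda$. These manifolds converge to $\mathrm{pr}^{-1}(N_0)$ in $C^r$, with rates tending to those of $N_0$. Each contains all compact invariant sets in a neighborhood of $\mathrm{pr}^{-1}(N_0)$ that is independent of $\lambda$.

*Proof.* Let $R_\vartheta$ denote the circle action, and let $\Phi_\lambda^s$ be the flow of the rescaled field $\lambda\Theta+\sigma_\lambda Z$. Then $\Phi_\lambda^s=R_{\lambda s}\circ G_\lambda^s$, where $G_\lambda^s$ is generated by the time-dependent field $R_{\lambda s}^*(\sigma_\lambda Z)$.

Apply first-order averaging [SVM07, Ch. 2] to this equation together with its variational equations up to order $r$. It gives $G^s_\lambda\to G^s$ in $C^r$ near $\mathrm{pr}^{-1}(N_0)$, uniformly for $s\in[0,1]$, where $G$ is the flow of the mean of $R_\vartheta^*(\sigma Z)$.

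The flow $G$ covers the averaged flow on $M_0$ and preserves $\Theta$. Since $b>0$, it follows that $\mathrm{pr}^{-1}(N_0)$ is $r$-dominated for $G$ with the same rates $(a,b)$ as $N_0$. As $\lambda\in2\pi\mathbb N$, we have $\Phi^1_\lambda=G^1_\lambda$, so persistence gives manifolds $N_\lambda$ for the maps $\Phi_\lambda^1$. For $s\in[0,1]$, the set $\Phi^s_\lambda(N_\lambda)$ is compact, $\Phi_\lambda^1$-invariant and close to $\mathrm{pr}^{-1}(N_0)$. It therefore lies in $N_\lambda$, so $N_\lambda$ is invariant under the flow.

It remains to return to the original time $t=\int_0^s\sigma_\lambda\circ\Phi_\lambda^{s'}\,ds'$. Since $\overline\sigma=1$, each unit interval of $s$ has $t$-length $1+o(1)$, uniformly on $N_\lambda$. The normal flow is only reparametrized. The tangent flow acquires an additional term along the vector field, bounded by a constant times $\big|\int_0^s\|T\Phi_\lambda^{s'}|_{TN_\lambda}\|\,ds'\big|$. So both rates change only by factors $1+o(1)$. ∎

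### 4.4. Proof

*Step 1: coordinates.* If $D$ is not indefinite, apply Lemma 3 to $c_0=c_X$, using (5) and Lemma 1(c). Put $\ell\equiv1$, and work only with $(x,w)$ near $\Gamma$.

If $D$ is indefinite, apply Lemma 3 to $c_0=0$. Choose a smooth $\ell\colon E\to[1,\infty)$ so large that $(\alpha/\ell,\beta/\ell^2)\in\mathcal O$ on all of $Q\times E$.

In both cases define $\sigma(x,w,\theta)=\varsigma\big((\alpha/\ell,\beta/\ell^2),\theta\big)$. Since $m(\ell y)=(\ell y,\ell^2B(y))$ and $f(w;\cdot)$ is affine,
$$\overline\sigma=1,\qquad\overline{\sigma\,f\big(w;m(\ell\,\psi(\theta))\big)}=f(w;c(x,w)).\tag{7}$$

Identify $E\oplus D$ with $TQ$ by the diffeomorphism
$$(w,\eta)\mapsto w+\ell(w)\psi(\eta).$$
Write $\eta=\eta_1+\eta_2$ with $\eta_1\in\mathcal L$ and $\eta_2\perp\mathcal L$, and give $D$ a metric connection preserving $\mathcal L$. Let $Z$ be the vector field for which $w$ obeys (4) with $y=\ell(w)\psi(\eta)$, and $\eta$ is parallel. By Lemma 1(a), adding to $Z$ any field that moves only $\eta$ gives a closed-loop field.

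The field $Z$ preserves $|\eta_1|$ and $|\eta_2|$. It is thus tangent to $M=\{\eta\in S\}$, which is a principal circle bundle over $E$. Let $\Theta$ be its generator.

*Step 2: exact tracking.* On $Q\times M$ consider
$$\dot x=X(x),\qquad(w,\theta)^{\displaystyle\cdot}=Z+\lambda\,\sigma(x,w,\theta)^{-1}\Theta.\tag{8}$$
By (7), its averaged field is (6). Lemmas 2(a) and 4 give invariant manifolds converging in $C^r$ to $\{(\pi\theta,X_E(\pi\theta),\theta):\theta\in S\}$. For large $\lambda\in2\pi\mathbb N$ they are therefore graphs
$$\{(\xi_\lambda(\theta),w_\lambda(\theta),\theta):\theta\in S\},\qquad\xi_\lambda\to\pi,\quad w_\lambda\to X_E\circ\pi\quad\text{in }C^r.$$

On these graphs the reference point is a function of the physical state, so we can eliminate it. Let $\zeta\colon E\to[0,1]$ equal $1$ near $X_E(Q)$ and have compact support in a small neighborhood of it. Put
$$\sigma_0(w,\theta)=\sigma(\pi w,w,\theta),\qquad\sigma_\lambda=(1-\zeta)\,\sigma_0+\zeta\,\sigma(\xi_\lambda(\theta),w,\theta).$$
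Let $N=\{(w_\lambda(\theta),\theta):\theta\in S\}$. Along $N$, the field $Z_\lambda=Z+\lambda\sigma_\lambda^{-1}\Theta$ is the projection of (8) from its invariant graph. So $N$ is $Z_\lambda$-invariant, and $\xi_\lambda$ maps its trajectories exactly to solutions of (2).

Since $\sigma_\lambda\to\sigma_0$ in $C^r$, Lemmas 2(b) and 4 apply to $Z_\lambda$. They give an $r$-dominated manifold that contains every compact invariant set in a fixed neighborhood $O\subset M$ of $M\cap\{V=0\}$. For large $\lambda$ this manifold contains $N$. Both are graphs over $S$, so they coincide. Thus $N$ is $r$-dominated in $M$ and contains every compact $Z_\lambda$-invariant subset of $O$.

*Step 3: the feedback law.* Extend $\sigma_\lambda$ and $\sigma_0$ to all $\eta$, keeping their names, by
$$1+\chi(|\eta_1|)\big(\sigma_\lambda(w,\eta_1/|\eta_1|)-1\big)$$
and the same formula for $\sigma_0$. Here $0\le\chi\le1$, $\chi(1)=1$, and $\chi=0$ near $0$. Let $J$ be the quarter turn of $\mathcal L$, and let $A$ be the field that moves only $\eta$, according to
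$$A(\eta)=J\eta_1+(1-|\eta_1|^2)\eta_1-\eta_2.$$
Our closed-loop field is the $C^r$ field
$$Z+\frac{\lambda}{\mu\,\sigma_\lambda}A.\tag{9}$$
Here $\mu$ is a smooth positive function, independent of $\lambda$, that equals $1$ near $M\cap\{V=0\}$. If $D$ is not indefinite, take $\mu\equiv1$ and cut off the feedback law away from $N$. Otherwise $\mu$ is chosen in Step 4. Shrink $O$ so that $\mu=1$ on $O$.

The field (9) is tangent to $M$ and equals $Z_\lambda$ on $O$. The linearizations of $|\eta_1|-1$ and $\eta_2$ along $N$ decay at rate at least $\lambda/\max_N\sigma_\lambda$, which tends to infinity. The normal flow of $N$ in $TQ$ is triangular with respect to $TM$. Hence $N$ is $r$-dominated in $TQ$ for large $\lambda$.

Let $P$ be the asymptotic phase followed by $\xi_\lambda$. Since $\xi_\lambda\to\pi$ in $C^1$, the map $P|_N$ is a circle bundle for large $\lambda$, and Definition 2 holds with any prescribed accuracy. The speed on $N$ is at most $\max_S\big(|w_\lambda|+\ell(w_\lambda)|\psi|\big)$, which is bounded independently of $\lambda$. This proves the first assertion.

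*Step 4: the basin.* Let $D$ be indefinite. By (7) and Lemma 2(b), $\overline{\sigma_0\,ZV}=-4KV$ on $M$. So there is a smooth function $G$ on $M$ with $\Theta G=-\sigma_0\,ZV-4KV$. Extend $G$ smoothly to $E\oplus D$. Then
$$g:=\sigma_0\,ZV+AG+4KV$$
vanishes on $M$.

Choose $\mu$ to depend only on $w$ in the region $\{|\eta|\le2\}$, and such that

- (i) $\mu\sigma_0\,ZV$ is bounded on $E\oplus D$;
- (ii) $\mu G$ and $\sigma_0\,Z(\mu G)$ are bounded on $\{|\eta|\le2\}$;
- (iii) the first $\eta$-derivatives of $\mu g$ and $\mu\,ZV$ are bounded on $\{|\eta|\le2\}$.

To do this, take a locally finite, compactly supported partition of unity $(\chi_j)_{j\ge0}$. Choose its members to depend only on $w$ in $\{|\eta|\le2\}$, with $\chi_0=1$ near $M\cap\{V=0\}$. The expressions in (i)–(iii) are linear and local in $\mu$. So $\mu=\chi_0+\sum_{j\ge1}\epsilon_j\chi_j$ works if the numbers $\epsilon_j>0$ decrease fast enough.

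Introduce a time $\tau$ by $d\tau/dt=\lambda/(\mu\sigma_\lambda)$. Then (9) becomes $A+\lambda^{-1}\mu\sigma_\lambda Z$, and
$$\frac{d|\eta_1|}{d\tau}=(1-|\eta_1|^2)|\eta_1|,\qquad\frac{d|\eta_2|}{d\tau}=-|\eta_2|.$$
For large $\lambda$ we have $\sigma_\lambda\le2\sigma_0$. So by (i) the proper function $V$ on $E$ grows at most linearly in $\tau$. Hence every trajectory exists for all $\tau\ge0$, and it eventually stays in $\{|\eta|\le2\}$.

In that region put $W=V+\lambda^{-1}\mu G$. Since $AV=A\mu=0$ there,
$$\frac{dW}{d\tau}=\frac\mu\lambda\Big(-4KV+g+(\sigma_\lambda-\sigma_0)ZV+\lambda^{-1}\sigma_\lambda Z(\mu G)\Big).$$
By (ii), $W-V=O(1/\lambda)$ uniformly. By (ii) and the compact support of $\zeta$, the last two terms in parentheses tend to zero uniformly. Thus there are constants $\delta_\lambda\to0$ with
$$\frac{dW}{d\tau}\le\frac\mu\lambda(-4KW+\delta_\lambda)+\frac{\mu g}\lambda.\tag{10}$$

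Suppose that $\eta_1\ne0$ initially. Then $\operatorname{dist}(\eta,S)=O(e^{-\tau})$, so $\mu g=O(e^{-\tau})$ by (iii). By (10), $W$ is bounded above. The trajectory is therefore precompact and exists for all $t\ge0$. Its $\omega$-limit set is a compact invariant subset of $M$. At a point where $W$ attains its maximum on this set, we have $dW/d\tau=0$ and $g=0$, so $W\le\delta_\lambda/4K$. For large $\lambda$, independently of the trajectory, the $\omega$-limit set thus lies in $O$, and hence in $N$.

Finally, $\{\eta_1=0\}$ is a properly embedded invariant submanifold of codimension two that misses $N$. So it is exactly the complement of the basin. At $\eta=0$ we have $y=0$, and (3) gives $|ZV|\le C(1+V)$. On $\{\eta_1=0\}$ we have $\sigma_\lambda=1$, so (iii) gives, once $|\eta|\le2$,
$$\frac{dV}{dt}\le C(1+V)+C'e^{-\tau}\frac{d\tau}{dt}.$$
The last term has finite integral. By Grönwall's inequality, these trajectories also exist for all $t\ge0$. ∎

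## 5. Stabilizability of sections

The next result does not use Assumption 1.

**Theorem 2.** Let $X$ be a smooth nowhere zero vector field satisfying (5), and fix a finite $k\ge1$. There is $R$ such that the following holds for every $\varepsilon>0$. There is a $C^{k+2}$ diffeomorphism $h$ of $Q$ with
$$d(h(x),x)<\varepsilon\ \text{ for all }x,\qquad|h_*X|\le R,$$
and a $C^k$ feedback law that reproduces $X$ on the section $(h_*X)(Q)$ with accuracy $\varepsilon$. In particular, this section is locally exponentially stable, $k$-normally attracting and $k$-center bunching.

**Corollary 1.** Let $D\ne TQ$ be indefinite and let $\Pi F_0=0$. Then $\chi(Q)=0$ if and only if some $C^1$ vector field with finitely many zeros has a section that is asymptotically stabilizable by locally Lipschitz feedback.

Indeed, "if" is [Kv26, Thm 2 and Rem. 5]. For "only if", apply Theorem 2 to any nowhere zero vector field.

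To prove Theorem 2, we use local time functions of $X$ as clocks. The difficulty is that oscillations depending on position can fold $Q$. We prevent this by using the waveform
$$s(\nu,\vartheta)=\frac2{\sqrt{2+\nu^2}}\sum_{j\ge1}p^{\,j-1}\cos j\vartheta,\qquad p=\frac\nu{\sqrt{2+\nu^2}},\qquad\nu\in\mathbb R.$$
It is smooth, and $1+\nu s$ is the Poisson kernel with parameter $p$. Together with Parseval's identity, this gives
$$\overline s=0,\qquad\overline{s^2}=1,\qquad1+\nu s\ge\frac{1-|p|}{1+|p|}>0.\tag{11}$$

*Proof of Theorem 2.* Let $r=k+2$, and let $c=(\alpha,\beta)$ be as in Lemma 2.

*Step 1: decomposition.* On a relatively compact neighborhood $O$ of $\Gamma$ we can write
$$\beta-B(\alpha)=\sum_{i=1}^I\rho_i(x,w)^2\,B(Y_i(\pi w)).$$
Here the $Y_i$ are sections of $D$ and the $\rho_i$ are smooth and bounded. Each $\rho_i$ vanishes unless $x$ lies in a compact subset of an open set $U_i$ carrying a function $\varphi_i$ with $X\varphi_i=1$.

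To see this, fix $x_0\in Q$. By (5) there is a basis $B(y_1),\dots,B(y_l)$ of $E_{x_0}$, and $\Delta_X(x_0)-t\sum_{i\le l}B(y_i)\in\mathcal C_{x_0}$ for small $t>0$. So $\Delta_X(x_0)$ is a combination, with positive coefficients, of this basis and some further vectors $B(y_i)$. Extend the $y_i$ to sections. Near $(x_0,X_E(x_0))$, keep the further coefficients fixed and solve for the first $l$, which remain positive. Now patch with a partition of unity of the form $\sum\chi_j(x)^2=1$ subordinate to flow boxes of $X$.

*Step 2: corrugation.* Given a map $\alpha_j\colon O\to D$ with $\alpha_j(x,w)$ lying over $\pi(w)$, let $Z_j$ be the field
$$\dot x=X(x),\qquad\dot w=f\Big(w;\ \alpha_j,\ B(\alpha_j)+\sum_{i>j}\rho_i^2B(Y_i)\Big).$$
We claim that for $j=0,\dots,I$ there is a constant $C_j$ with the following property. For every $\varepsilon>0$ there are a smooth $\alpha_j$ and a $C^r$ map $H_j\colon Q\to E$, uniformly $\varepsilon$-close to $X_E$, such that

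- the graph of $H_j$ lies in $O$ and is $r$-dominated for $Z_j$;
- $h_j=\pi\circ H_j$ is a diffeomorphism;
- $|\alpha_j|\le C_j$ and $\|(Th_j)^{-1}\|\le C_j$.

For $j=0$, take $\alpha_0=\alpha$ and $H_0=X_E$.

Assume the claim for $j-1$, with accuracy $\varepsilon/2$. Write $H,h$ for $H_{j-1},h_{j-1}$, and $\rho,Y,\varphi$ for $\rho_j,Y_j,\varphi_j$. Put
$$z(x)=(T_xh)^{-1}\big(\rho(x,H(x))\,Y(h(x))\big),\qquad\nu=d\varphi(z).$$
Both are bounded in terms of $C_{j-1}$. By (11), a sufficiently close smooth approximation $\tilde\nu$ of $\nu$ satisfies
$$1+\nu\,s(\tilde\nu,\vartheta)\ge\kappa>0,\tag{12}$$
where $\kappa$ depends only on $C_{j-1}$ and the data of Step 1. Define
$$\alpha_j=\alpha_{j-1}+\rho\,s\big(\tilde\nu(x),\lambda\varphi(x)\big)\,Y.$$
This is bounded independently of $\lambda$ and $\varepsilon$.

We have $Z_j=Z_{j-1}+\tilde Z(x,w,\lambda\varphi(x))$, where $\tilde Z(x,w,\vartheta)$ is tangent to the factor $E$ and projects to $\rho sY\in TQ$. Since $\overline s=0$ and $\overline{s^2}=1$, the mean of $m(\alpha_{j-1}+\rho sY)$ is $m(\alpha_{j-1})+(0,\rho^2B(Y))$. So $\tilde Z$ has mean zero in $\vartheta$.

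Apply higher-order averaging [SVM07, Ch. 3] to $\lambda\partial_\vartheta+Z_{j-1}+\tilde Z$ near the graph of $H$. That is, for $l=1,\dots,r+1$ in turn, pull back by the time-one map of $\lambda^{-l}\zeta_l$. Here $\zeta_l$ is the mean-zero $\vartheta$-primitive of the oscillating part of the term of order $\lambda^{1-l}$. The resulting change of variables fixes $x$ and $\vartheta$, is smooth in $1/\lambda$, and has the form
$$w\mapsto G(x,w,\vartheta,\lambda^{-1})=w+\lambda^{-1}\zeta_1+O(\lambda^{-2}),\qquad\partial_\vartheta\zeta_1=\tilde Z.$$
It pulls the field back to
$$\lambda\partial_\vartheta+Z_{j-1}+\lambda^{-1}Z'(x,w,\lambda^{-1})+\lambda^{-r-1}Z''(x,w,\vartheta,\lambda^{-1})$$
with $Z',Z''$ smooth. For $x$ outside a compact subset of $U_j$, the change of variables is the identity and $Z'=Z''=0$.

Since $X\varphi=1$, we may substitute $\vartheta=\lambda\varphi(x)$. Each derivative of $Z''$ then costs at most a factor $\lambda$. So $Z_j$ is conjugate to a field that converges to $Z_{j-1}$ in $C^r$. By persistence, this field has an $r$-dominated graph $\tilde H$, with $\tilde H\to H$ in $C^r$. Put
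$$H_j(x)=G\big(x,\tilde H(x),\lambda\varphi(x),\lambda^{-1}\big).$$
Its graph is $r$-dominated for $Z_j$, and $H_j\to H$ uniformly. Differentiating in charts and projecting to $Q$ gives
$$Th_j=Th+\rho s\,Y\otimes d\varphi+o(1)=Th\circ(\mathrm{id}+s\,z\otimes d\varphi)+o(1).$$
By (12), the factor in parentheses is invertible, with inverse $\mathrm{id}-s\,z\otimes d\varphi/(1+\nu s)$. For large $\lambda$, therefore, $Th_j$ has an inverse bounded in terms of $C_{j-1}$. Thus $h_j$ is a covering map of $Q$. It is homotopic to the diffeomorphism $h$, so it is a diffeomorphism. This proves the claim.

*Step 3: eliminating the reference point.* Now write $\alpha_*,H,h$ for $\alpha_I,H_I,h_I$. The field $Z_I$ is
$$\dot x=X(x),\qquad\dot w=f\big(w;m(\alpha_*(x,w))\big).$$
Invariance of the graph of $H$ gives
$$T_xh\,(X(x))=H(x)+\alpha_*(x,H(x)).\tag{13}$$
In particular, $|h_*X|$ is bounded independently of $\varepsilon\le1$.

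Let $(a,b)$ be the rates of the graph. Identify its normal bundle with $H^*TE$, and let $\Psi^t$ be the normal flow. Fix $a'\in((r+1)b,a)$. For large $T$, the Euclidean norm
$$|\delta|_*^2=\int_0^Te^{2a't}|\Psi^t\delta|^2\,dt$$
satisfies $|\Psi^t\delta|_*\le e^{-a't}|\delta|_*$ for $t\ge0$.

The map $H$ is an embedding, because $h$ is a diffeomorphism. A tubular neighborhood of $H(Q)$ gives a $C^{r-1}$ map $\xi$ from a neighborhood of $H(Q)$ in $E$ to $Q$, with $\xi\circ H=\mathrm{id}$. We choose it so that $\ker T\xi$ is the $|\cdot|_*$-orthogonal complement of $T(H(Q))$ along $H(Q)$. Put $\hat\alpha(w)=\alpha_*(\xi(w),w)$ and consider
$$\dot w=f\big(w;m(\hat\alpha(w))\big).\tag{14}$$
The manifold $H(Q)$ is invariant for (14), and $H$ conjugates $\Phi_X$ to the flow on it.

Let $\hat\Psi^t$ be the linearized flow of (14) on $H^*TE$. For $\delta\in\ker T\xi$, the two variational equations agree at $t=0$, so $\hat\Psi^t\delta=\Psi^t\delta+o(t)$. Hence the quotient norm of $\hat\Psi^t\delta$ modulo $T(H(Q))$ is at most $(1-a't+o(t))|\delta|_*$. Every normal vector has such a representative $\delta$, and its quotient norm is $|\delta|_*$. The quotient norm therefore decays at rate $a'$ at all times, so $H(Q)$ is $r$-dominated for (14).

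Finally, use the $C^{r-1}$ coordinates $(w,\tilde y)$ on $TQ$, where $\tilde y=y-\hat\alpha(w)$. Impose (4) together with $\nabla_t\tilde y=-a\tilde y$, for a metric connection on $D$. This field is $C^{r-1}$ in these coordinates and $C^{k}$ on $TQ$. By Lemma 1(a) it comes from a $C^k$ feedback law, which we extend by a cutoff.

On $\{\tilde y=0\}$ the dynamics are (14). The normal flow is again triangular, so $\{\tilde y=0,\ w\in H(Q)\}$ is $r$-dominated. By (13) this manifold is $(h_*X)(Q)$. The asymptotic phase followed by $h^{-1}\circ\pi$ is the required $C^k$ map $P$. ∎

## 6. Non-reproducibility outside the cone

A **controlled trajectory** is a curve with absolutely continuous velocity that satisfies (1) almost everywhere for some $u(t)\in D$. The following obstruction applies to all controls, whether or not they come from feedback.

**Theorem 3.** Let $\gamma\colon[0,T]\to Q$, with $T>0$, be an integral curve of a smooth vector field $X$. Suppose that $\gamma$ is a uniform limit of controlled trajectories $q_j$ with $|\dot q_j|\le R$. Then $\Delta_X(\gamma(0))\in\mathcal C_{\gamma(0)}$. In particular, if $X$ is reproducible with bounded speed, then $\Delta_X(q)\in\mathcal C_q$ for all $q$.

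*Proof.* Shorten the interval so as to work in one chart, with orthonormal frames of $D$ and $E$. Write $\dot q_j=y_j+w_j$. We have $\dot q_j\rightharpoonup\dot\gamma$ weak-$*$ in $L^\infty$, and the $w_j$ are uniformly Lipschitz by (3). Hence $w_j\to X_E\circ\gamma$ uniformly, and
$$z_j:=y_j-X_D(q_j)\rightharpoonup0.$$

By Lemma 1(b),
$$f(w_j;m(y_j))=\dot w_j\rightharpoonup f(X_E;c_X)\circ\gamma.$$
Now $f(w;\cdot)$ is affine, and $B(y_j)-B(X_D(q_j))-B(z_j)$ is linear in $z_j$. It follows that $B(z_j)\rightharpoonup\Delta_X\circ\gamma$.

So the mean of $\Delta_X\circ\gamma$ over $[0,\tau]$ lies within $O(\tau)$ of the compact convex set
$$\operatorname{conv}\{B(z):z\in D_{\gamma(0)},\ |z|\le R+\max|X|\}\subset\mathcal C_{\gamma(0)}.$$
Letting $\tau\to0$ proves the first assertion. For the second, use closed-loop trajectories starting in $N\cap P^{-1}(q)$, with accuracies tending to zero. ∎

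**Corollary 2.** Under Assumption 1, the following are equivalent.

(a) $D$ is indefinite.

(b) Every smooth vector field on $Q$ is reproducible with bounded speed, with basins whose complements are submanifolds of codimension two.

(c) Every compact integral curve segment of every smooth vector field is a uniform limit of controlled trajectories with uniformly bounded speeds.

*Proof.* Theorem 1 gives (a)⇒(b), and Definition 2 gives (b)⇒(c). If $X(q)\neq0$, then $\nabla_XX(q)$ can be prescribed freely. So every element of $E_q$ is $\Delta_X(q)$ for some $X$, and Theorem 3 gives (c)⇒(a). ∎

## 7. Discussion

Under Assumption 1, Corollary 2 identifies an open-loop property with a feedback property. A system that can approximately follow all reference trajectories at bounded speed can reproduce every reference flow by static feedback, almost globally. The obstruction of [Kv26] restricts the shape of the attractor, and for these systems one extra dimension avoids it.

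The results have several limitations.

- Our feedback laws have arbitrary but finite smoothness, since they are built from normally attracting invariant manifolds.
- Speeds on the attractor remain bounded as $\varepsilon\to0$, but the control forces in our constructions do not.
- Theorem 2 gives only local stabilization.
- For an individual $X$, we have not settled the case in which $\Delta_X$ lies in $\mathcal C$ everywhere but meets its boundary.

Finally, a circle bundle attractor requires some topological hypothesis. Over $S^4$ it would be trivial. For small $\varepsilon$ it would then contain two disjoint spheres homotopic to the zero section, contradicting $\chi(S^4)\neq0$. We do not know whether other attractors allow Assumption 1 to be removed for vector fields with zeros.
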